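\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exam}[thm]{Example}
\newcommand{\pf}{\noindent{\bfseries\slshape Proof}\ }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}

\title{A short proof of the foundational propositions of\\
hesitant fuzzy soft $\beta$-covering approximation spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hesitant fuzzy sets can be compared by six inclusion relationships, and
each of them leads to a kind of hesitant fuzzy soft $\beta$-covering
approximation space. Lu stated the laws of the resulting twelve pairs of
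approximation operators. This article derives them all from one pair of
formulas for the lower and upper bounds of membership degrees. The proof
starts from the definitions, treats the six kinds together, and contains
the approximations of object sets as its two-valued case. Two of the stated
identities are false for the kinds $m$ and $s$. We give a counterexample
and the exact condition under which they hold.
\end{abstract}

\section{Introduction}

Rough set theory, due to Pawlak \cite{Paw}, describes a set by a lower and
an upper approximation. Dubois and Prade \cite{DP} extended the two
operators to fuzzy sets, and Yao \cite{Yao} studied them for general
neighborhoods. Later variations include the fuzzy $\beta$-coverings of Ma
\cite{Ma} and their soft versions \cite{ZZA}.

In a hesitant fuzzy set, introduced by Torra \cite{Tor}, an object may have
several membership degrees. Hesitant fuzzy soft sets were studied in
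\cite{BJ}, hesitant fuzzy rough sets in \cite{YSQY}, and hesitant fuzzy
$\beta$-coverings in \cite{ZL}. Torra's union and intersection do not form a
lattice (see \cite{MNSS}), so the theory of lattice-valued rough sets does
not apply to them directly.

Lu, Xu et al.\ \cite{LX} defined six inclusion relationships, labelled
$p,a,m,s,t,n$, and Lu \cite{Lu} built an approximation space on each. No
single statement of \cite{Lu} is designated as its main theorem. Its main
result is the system of laws for these spaces, namely Propositions 4.3--4.9,
Propositions 4.12--4.17 and Theorem 4.18, and we take this whole system as
our target. The proof in \cite{Lu} is the only one known to us. It imports
distributive laws and theorems on families from \cite{LX}, proves duality by
induction on the size of the universe, works through the kinds $p$ and $a$
separately, refers the other kinds to these by analogy, and starts again for
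object sets.

Our proof has two steps. Each bound of a membership degree turns
intersections into infima and unions into suprema (Proposition
\ref{bounds}). Hence each bound of a hesitant approximation is an ordinary
fuzzy approximation, whatever the neighborhoods are, and the laws can be
read from its formula (Theorem \ref{main}). All twelve pairs of operators
are instances of this theorem. Only two facts about the neighborhoods are
needed in addition, monotonicity in $\beta$ and reflexivity. For
completeness we also recover the other results of \cite[Section 3]{Lu}.

The ingredients have earlier sources. The compatibility of the bounds with
the binary operations is Torra's result on envelopes \cite{Tor}. Bounds are
used throughout \cite{LX}, and in \cite{Lu} for items (4) and (6) of
Propositions 4.3 and 4.4. The scalar operators are those of \cite{DP}, the
use of an arbitrary hesitant relation follows \cite{YSQY}, the neighborhood
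statements are modelled on \cite{Ma}, and the role of nonempty neighborhoods
is classical \cite{Yao}. Our contribution is the reduction of the whole
system to one calculation. No cited result is assumed in any proof.

One correction to the system is unavoidable. Propositions 4.14 and 4.15 of
\cite{Lu} assert, for the kinds $m$ and $s$, that the empty set has empty
lower approximation and that the universe is its own upper approximation.
Example \ref{counter} refutes both identities, and Theorem \ref{crisp}\,(2)
determines when they hold. Every other law of the system is proved as stated
or in a stronger form.

Section 2 treats the operations and the inclusion relationships, Section 3
the neighborhoods, and Section 4 the approximation operators. Section 5 is a
short conclusion.

\section{Basic facts on hesitant fuzzy sets}

As in \cite{Lu}, the symbols $\sqcap$, $\sqcup$ and $\sqsubset$ denote
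intersection, union and non-strict inclusion of classical sets. The universe
$U$ is any nonempty set, and $\varepsilon$ denotes either of the signs
$-,+$. Infima and suprema are taken in $[0,1]$, so $\inf\emptyset=1$ and
$\sup\emptyset=0$.

\subsection{Operations and bounds}

\begin{defn}\label{ops}\cite{Tor,LX}
A hesitant fuzzy element is a nonempty multiset $h$ of numbers in $[0,1]$.
Its bounds are $h^-=\inf h$ and $h^+=\sup h$, and its complement $h^c$ is
obtained by replacing each entry $v$ with $1-v$. For a family $(h_i)$, put
$u=\inf_i h_i^+$ and $l=\sup_i h_i^-$, and pool the entries of all the
$h_i$, keeping repetitions.

(1) The intersection $\bigcap_i h_i$ consists of the pooled entries
$v\leqslant u$.

(2) The union $\bigcup_i h_i$ consists of the pooled entries
$v\geqslant l$.
\end{defn}

For infinite or empty families we add a convention: if no $h_i^+$ equals
$u$, we adjoin countably infinitely many copies of $u$ to the intersection,
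and if no $h_i^-$ equals $l$, we do the same with $l$ and the union. Some
convention is needed, since otherwise $\bigcap_{i\geqslant1}\{1/i\}$ would
be empty. Ours gives the bounds used for infinite unions after Proposition
3.26 of \cite{Lu}. It has no effect on finite nonempty families.

A hesitant fuzzy set $H\in HF(U)$ assigns an element $H(x)$ to each
$x\in U$. Operations and relationships on $HF(U)$ are pointwise, and
$H^\varepsilon(x)$ means $H(x)^\varepsilon$. We write $H^U$ for any hesitant
fuzzy set whose entries are all $1$, and $H^\emptyset$ for any whose entries
are all $0$.

\begin{pro}\label{bounds}
The following statements hold for all elements and families.

(1) $(h^c)^c=h$, \ $(h^c)^\pm=1-h^\mp$, \
$(\bigcap_i h_i)^c=\bigcup_i h_i^c$ \ and \
$(\bigcup_i h_i)^c=\bigcap_i h_i^c$.

(2) $(\bigcap_i h_i)^\varepsilon=\inf_i h_i^\varepsilon$ \ and \
$(\bigcup_i h_i)^\varepsilon=\sup_i h_i^\varepsilon$.
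\end{pro}

\pf (1) The involution $v\mapsto1-v$ reverses order, so it exchanges the two
bounds and the two constructions.

(2) Let $g=\bigcap_i h_i$. No entry of $g$ exceeds $u$, and $g$ contains
either the whole of some $h_j$ with $h_j^+=u$, or $u$ itself. Thus $g$ is
nonempty and $g^+=u$. Every entry of $g$ is at least $\inf_i h_i^-$.
Conversely, every entry of every $h_i$ lies in $g$ or exceeds $g^+$, and so
is at least $g^-$. Thus $g^-=\inf_i h_i^-$. The formula for unions follows
by (1).\epf

In particular, both $(h_1\cap h_2)\cap h_3$ and $h_1\cap(h_2\cap h_3)$
consist of the pooled entries not exceeding $\min_i h_i^+$. In the same way
every finite nonempty intersection or union in Definition \ref{ops} equals
the iterated binary one used in \cite{Lu}.

\subsection{Inclusion relationships}

\begin{defn}\label{incl}
Write $g\subset_\varepsilon h$ if $g^\varepsilon\leqslant h^\varepsilon$.
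The six relationships of \cite{LX} are as follows. In (4)--(6) the elements
are finite, $g=\{v_1\geqslant\dots\geqslant v_k\}$ and
$h=\{w_1\geqslant\dots\geqslant w_q\}$.

(1) $g\subset_p h$ if $g\subset_+h$.

(2) $g\subset_a h$ if $g\subset_+h$ and $g\subset_-h$.

(3) $g\subset_n h$ if $g^+\leqslant h^-$.

(4) $g\subset_m h$ if the mean of $g$ is at most the mean of $h$.

(5) $g\subset_s h$ if $k\geqslant q$ and $v_i\leqslant w_i$ for all
$i\leqslant q$.

(6) $g\subset_t h$ if $k<q$ and $v_i\leqslant w_i$ for all $i\leqslant k$.

\noindent For any subscript $*$, $g=_*h$ means that $g\subset_*h$ and
$h\subset_*g$.
\end{defn}

Adding entries to $h$ decreases neither its length nor its $i$th largest
entry, and therefore preserves $g\subset_t h$ (compare
\cite[Remark 2.11]{LX}). Accordingly, for infinite $h$ we let $g\subset_t h$
mean that $g\subset_t h'$ for some finite part $h'$ of $h$. The
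relationships $\subset_m$ and $\subset_s$ hold only between finite elements.

\begin{pro}\label{order}\cite{LX}
(1) The six relationships are transitive.

(2) Each of $\subset_s$ and $\subset_n$ implies $\subset_a$, and $\subset_t$
implies $\subset_p$.
\end{pro}

\pf (1) Chain the defining inequalities. For $n$, insert $h^-\leqslant h^+$
for the middle element. For $s$ and $t$ the three lengths are monotone, so
both comparisons apply at every index of the shortest element.

(2) For $s$ and $t$ we have $g^+=v_1\leqslant w_1\leqslant h^+$. For $s$ we
also have $g^-\leqslant v_q\leqslant w_q=h^-$. For $n$ we have
$g^-\leqslant g^+\leqslant h^-\leqslant h^+$.\epf

\section{Hesitant fuzzy soft sets and their $\beta$-neighborhoods}

Section 4 uses only items (1) and (2) of Proposition \ref{nbhd}, the second
of which rests on Proposition \ref{cuts}\,(2). The other statements recover
the rest of \cite[Section 3]{Lu}.

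\subsection{Laws of hesitant fuzzy soft sets}

A hesitant fuzzy soft set \cite{BJ} is a pair $(F,A)$, where $A$ is a set of
parameters and $F:A\to HF(U)$. Its complement is taken at each parameter.
The restricted operations $\cap,\cup$ on $(F,A)$ and $(G,B)$ combine $F(e)$
with $G(e)$ for $e\in A\sqcap B$. The operations $\wedge,\vee$ take the
intersection and union of $F(e)$ and $G(e')$ for $(e,e')\in A\times B$.

\begin{pro}\label{soft}\cite[Theorems 3.8 and 3.9]{Lu}
(1) Complementation exchanges $\wedge$ and $\vee$.

(2) The restricted operations are commutative and associative.

(3) On the parameters common to both sides, they satisfy the idempotent,
absorption and distributive laws up to $=_a$, and hence up to $=_p$. For
finite elements they are idempotent up to $=_m$.
\end{pro}

\pf Fix the parameters and an object. Then (1) is Proposition
\ref{bounds}\,(1), commutativity is immediate, and associativity was noted
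after that proposition. By Proposition \ref{bounds}\,(2), taking either
bound turns the laws in (3) into the same laws for $\min$ and $\max$.
Finally, $h\cap h$ and $h\cup h$ double every multiplicity in $h$, which
preserves the mean.\epf

The restriction on parameters matters only for absorption, where the two
sides have parameter sets $A\sqcap B$ and $A$.

\subsection{The two neighborhoods of an object}

Fix a hesitant fuzzy soft set $(F,A)$, a kind $*\in\{p,a,m,s,t,n\}$ and a
finite element $\beta$.

\begin{defn}\label{defN}\cite{Lu}
For $H\in HF(U)$ let $[H]=\{y\in U:\beta\subset_*H(y)\}$. The triple
$(U,F,A)_\beta$ is a hesitant fuzzy soft $*\beta$-covering approximation
space if $[\bigcup_{e\in A}F(e)]=U$. For $x\in U$ put
\[
\mathscr F_x=\{H\in F(A):x\in[H]\},\qquad
N_x=\bigcap_{H\in\mathscr F_x}H,\qquad C_x=[N_x].
\]
\end{defn}

In \cite{Lu}, $N_x$ is written $\widetilde{SN}^{*\beta}_x$ and $C_x$ is
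written $\overline{SN}^{*\beta}_x$. We add a superscript $\beta$ when
$\beta$ varies. If $\mathscr F_x$ is empty, \cite{Lu} leaves $N_x$
undefined, whereas our convention gives it all entries $1$. The results
below include this case, and none of them needs the covering condition.

\begin{pro}\label{cuts}
Let $*\in\{p,a,n\}$, and let $(H_i)$ be any family in $HF(U)$.

(1) If $G\subset_aH$, then $[G]\sqsubset[H]$. For $*=p$ it suffices that
$G\subset_pH$.

(2) $\sqcap_i[H_i]=[\bigcap_iH_i]$. The inclusion $\sqsubset$ also holds for
$*=t$.

(3) $\sqcup_i[H_i]\sqsubset[\bigcup_iH_i]$, with equality if $*\in\{p,n\}$
and the family is finite and nonempty.
\end{pro}

\pf The condition $\beta\subset_*h$ is one inequality of the form
$h^\varepsilon\geqslant b$ for $*=p,n$, and two such inequalities for $*=a$.
This gives (1). An infimum is at least $b$ exactly when all its terms are. A
supremum is at least $b$ if some term is, and for a maximum the converse
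holds. With Proposition \ref{bounds}\,(2), this gives (2) and (3).

For $*=t$, let $\beta\subset_th_i$ for all $i$. Then $\bigcap_ih_i$ contains
either the whole of some $h_j$, or infinitely many copies of
$\inf_ih_i^+\geqslant\beta^+$. In both cases
$\beta\subset_t\bigcap_ih_i$.\epf

\begin{pro}\label{nbhd}
Let $x,y\in U$.

(1) For every kind $*$, if $\beta_1\subset_*\beta_2$, then
$N_x^{\beta_1}\subset_aN_x^{\beta_2}$.

(2) For $*\in\{p,a,t,n\}$ we have $x\in C_x$, that is,
$\beta\subset_*N_x(x)$.

(3) For $*\in\{p,a,n\}$,
\[
y\in C_x\iff\mathscr F_x\sqsubset\mathscr F_y\iff
N_y\subset_aN_x\iff C_y\sqsubset C_x .
\]
For $*=p$ these conditions are also equivalent to $N_y\subset_pN_x$.
\end{pro}

\pf By Proposition \ref{bounds}\,(2), enlarging a family cannot increase
either bound of its intersection.

(1) Transitivity gives
$\mathscr F_x^{\beta_2}\sqsubset\mathscr F_x^{\beta_1}$, so this observation
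applies.

(2) We have $x\in[H]$ for all $H\in\mathscr F_x$. Apply Proposition
\ref{cuts}\,(2).

(3) The first condition implies the second by Proposition \ref{cuts}\,(2).
The second implies the third by the observation above. The third implies the
fourth by Proposition \ref{cuts}\,(1), and for $*=p$ it does so through
$N_y\subset_pN_x$. The fourth implies the first because $y\in C_y$.\epf

Proposition \ref{cuts}, with $H_i=N_{x_i}$, contains Propositions 3.25 and
3.26 of \cite{Lu}. In Proposition \ref{nbhd}, item (1) is Proposition 3.17
of \cite{Lu}, and item (2) gives Propositions 3.14 and 3.21. Item (3),
applied to $(x,y)$ and $(y,x)$, gives Propositions 3.18, 3.22 and 3.24. The
implication $y\in C_x\Rightarrow C_y\sqsubset C_x$ is the transitivity in
Propositions 3.16 and 3.23.

\section{Rough sets based on hesitant fuzzy soft $\beta$-coverings}

\begin{defn}\label{defR}
Let $R=(R_x)_{x\in U}$ be any family in $HF(U)$. For $X\in HF(U)$ put
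\[
\lo R(X)(x)=\bigcap_{y\in U}\bigl(R_x^c(y)\cup X(y)\bigr),\qquad
\up R(X)(x)=\bigcup_{y\in U}\bigl(R_x(y)\cap X(y)\bigr).
\]
For $R=N$ these are the operators $\widetilde{SN}^{*\beta}_-$ and
$\widetilde{SN}^{*\beta}_+$ of \cite[Definition 4.1]{Lu}.
\end{defn}

Items (1)--(8) of the next theorem are numbered as in
\cite[Propositions 4.3--4.8]{Lu}.

\begin{thm}\label{main}
The following statements hold for every family $R$, all $X,Y\in HF(U)$ and
each sign $\varepsilon$.

(1) $\lo R(H^U)=_nH^U$ and $\up R(H^\emptyset)=_nH^\emptyset$.

(2) $\lo R(X^c)=\up R(X)^c$ and $\up R(X^c)=\lo R(X)^c$, including
multiplicities.

(3) $\lo R(X\cap Y)=_\varepsilon\lo R(X)\cap\lo R(Y)$ and
$\up R(X\cup Y)=_\varepsilon\up R(X)\cup\up R(Y)$.

(4) If $X\subset_\varepsilon Y$, then $\lo R(X)\subset_\varepsilon\lo R(Y)$
and $\up R(X)\subset_\varepsilon\up R(Y)$.

(5) $\lo R(X)\cup\lo R(Y)\subset_\varepsilon\lo R(X\cup Y)$ and
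$\up R(X\cap Y)\subset_\varepsilon\up R(X)\cap\up R(Y)$.

(6) If $R_x^c(x)\subset_\varepsilon X(x)\subset_\varepsilon R_x(x)$ for all
$x$, then $\lo R(X)\subset_\varepsilon X\subset_\varepsilon\up R(X)$.

(7) Under the hypothesis of (6),
$\lo R(\lo R(X))\subset_\varepsilon\lo R(X)\subset_\varepsilon X
\subset_\varepsilon\up R(X)\subset_\varepsilon\up R(\up R(X))$.

(8) If $X\subset_\varepsilon Y$, then both inclusions in (5) hold with
$=_\varepsilon$.

(9) If $R_x\subset_aQ_x$ for all $x$, then $\lo Q(X)\subset_a\lo R(X)$ and
$\up R(X)\subset_a\up Q(X)$.
\end{thm}

\pf Taking complements in Definition \ref{defR} gives (2), by Proposition
\ref{bounds}\,(1). Taking bounds gives, by Proposition \ref{bounds}\,(2),
\begin{equation}\tag{$\dagger$}\label{key}
\begin{aligned}
\lo R(X)^\varepsilon(x)
 &=\inf_{y\in U}\max\{1-R_x^{-\varepsilon}(y),\,X^\varepsilon(y)\},\\
\up R(X)^\varepsilon(x)
 &=\sup_{y\in U}\min\{R_x^{\varepsilon}(y),\,X^\varepsilon(y)\},
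\end{aligned}
\end{equation}
where $-\varepsilon$ is the opposite sign.

For both signs, the first expression is $1$ when $X=H^U$ and the second is
$0$ when $X=H^\emptyset$. This is (1). Both expressions are nondecreasing in
$X^\varepsilon$, which is (4). The first is nonincreasing and the second is
nondecreasing in the bounds of $R$, which is (9). Item (3) holds because
$\max$ and $\min$ distribute over each other, $\inf$ commutes with $\min$,
and $\sup$ commutes with $\max$. Under the hypothesis of (6), the term $y=x$
equals $X^\varepsilon(x)$ in both expressions, which proves (6).

The remaining items follow from (4). Apply it to
$X\cap Y\subset_\varepsilon X,Y\subset_\varepsilon X\cup Y$ to get (5), and
to the inclusions in (6) to get (7). In (8) we have
$X\cup Y=_\varepsilon Y$ and $X\cap Y=_\varepsilon X$. So by (4), both sides
of the first inclusion are $=_\varepsilon\lo R(Y)$, and both sides of the
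second are $=_\varepsilon\up R(X)$.\epf

\begin{cor}\label{fuzzy}\cite[Propositions 4.3--4.9]{Lu}
Take $R=N$ in Theorem \ref{main}.

(1) Items (1) and (2) hold for all six kinds.

(2) Items (3)--(8) hold with $\subset_*$ in the hypotheses. The conclusions
have subscript $p$ if $*\in\{p,t\}$, and subscript $a$ if $*\in\{a,s,n\}$.

(3) For all six kinds, $\beta_1\subset_*\beta_2$ implies
$\lo N^{\beta_2}(X)\subset_a\lo N^{\beta_1}(X)$ and
$\up N^{\beta_1}(X)\subset_a\up N^{\beta_2}(X)$.
\end{cor}

\pf (1) is a special case of the theorem. For (2), Proposition
\ref{order}\,(2) supplies the hypotheses with $\varepsilon=+$ if
$*\in\{p,t\}$, and with both signs if $*\in\{a,s,n\}$. For (3), combine
Proposition \ref{nbhd}\,(1) with Theorem \ref{main}\,(9).\epf

Since $R$ is arbitrary, the whole of Theorem \ref{main} also applies to the
kind $m$, for which \cite[Proposition 4.5]{Lu} lists only (1) and (2). We
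now specialize the theorem to object sets.

\begin{defn}\cite{Lu}
For $X\sqsubset U$ put
\[
\lo C(X)=\{x\in U:C_x\sqsubset X\},\qquad
\up C(X)=\{x\in U:C_x\sqcap X\neq\emptyset\}.
\]
These are the operators $\overline{SN}^{*\beta}_-$ and
$\overline{SN}^{*\beta}_+$ of \cite[Definition 4.10]{Lu}.
\end{defn}

\begin{thm}\label{crisp}
Let $X,Y\sqsubset U$. Items (1)--(6) hold for all six kinds.

(1) $\lo C(U)=U$ and $\up C(\emptyset)=\emptyset$.

(2) Each of $\lo C(\emptyset)=\emptyset$ and $\up C(U)=U$ holds if and only
if every $C_x$ is nonempty. This is always so for $*\in\{p,a,t,n\}$.

(3) If $X\sqsubset Y$, then $\lo C(X)\sqsubset\lo C(Y)$ and
$\up C(X)\sqsubset\up C(Y)$.

(4) $\lo C(X)\sqcup\lo C(Y)\sqsubset\lo C(X\sqcup Y)$ and
$\up C(X\sqcap Y)\sqsubset\up C(X)\sqcap\up C(Y)$.

(5) $\lo C(X\sqcap Y)=\lo C(X)\sqcap\lo C(Y)$ and
$\up C(X\sqcup Y)=\up C(X)\sqcup\up C(Y)$.

(6) $\lo C(X^c)=\up C(X)^c$ and $\up C(X^c)=\lo C(X)^c$.

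(7) For $*\in\{p,a,t,n\}$, $\lo C(X)\sqsubset X\sqsubset\up C(X)$.
\end{thm}

\pf Say that $H\in HF(U)$ represents $X$ if $H^-$ and $H^+$ both equal the
indicator function of $X$. By Proposition \ref{bounds}, the symbols
$\cap,\cup,{}^c,\subset_\varepsilon$ act on representatives as the classical
$\sqcap,\sqcup,{}^c,\sqsubset$. Let $R_x$ represent $C_x$. If $H$ represents
$X$, then \eqref{key} shows that $\lo R(H)$ represents $\lo C(X)$ and
$\up R(H)$ represents $\up C(X)$. So (1), (3), (4), (5), (6) are items (1),
(4), (5), (3), (2) of Theorem \ref{main}, in that order.

For $*\in\{p,a,t,n\}$ we have $x\in C_x$ by Proposition \ref{nbhd}\,(2).
Then both bounds of $R_x(x)$ are $1$, and Theorem \ref{main}\,(6) gives (7).
Finally, $\lo C(\emptyset)=\up C(U)^c=\{x:C_x=\emptyset\}$, which gives
(2).\epf

Theorem \ref{crisp} contains Propositions 4.12--4.17 of \cite{Lu}, except
that the two identities in (2) are asserted there without any condition for
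$m$ and $s$ as well. The condition cannot be dropped.

\begin{exam}\label{counter}
Let $U=\{x\}$, $A=\{e_1,e_2\}$ and $\beta=\{0.5,0.5,0.2\}$. Let
$h_i=F(e_i)(x)$ be the elements $h_1=\{0.5\}$ and $h_2=\{0.9,0.8,0.2\}$,
both taken from \cite[Table 2]{Lu}. Then
\[
h_1\cup h_2=\{0.9,0.8,0.5\},\qquad h_1\cap h_2=\{0.5,0.2\}.
\]
For $*=m$ and for $*=s$ we have $\beta\subset_*h_1$, $\beta\subset_*h_2$ and
$\beta\subset_*h_1\cup h_2$. So $(U,F,A)_\beta$ is a $*\beta$-covering
approximation space, and $N_x(x)=\{0.5,0.2\}$. The mean of this element is
$0.35$, while that of $\beta$ is $0.4$. Its second entry is $0.2$, while
that of $\beta$ is $0.5$. Thus $C_x=\emptyset$ for both kinds, so
$\lo C(\emptyset)=U$ and $\up C(U)=\emptyset$.
\end{exam}

The last statement is \cite[Theorem 4.18]{Lu}, together with its converse.

\begin{thm}
Let $(C_x)$ and $(D_x)$ be the object neighborhoods of $(U,F,A)_\beta$ and
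$(U,F,B)_\beta$, for any of the six kinds. Then $C_x=D_x$ for all $x$ if and
only if $\lo C=\lo D$ and $\up C=\up D$.
\end{thm}

\pf The operators are defined from the neighborhoods alone. Conversely,
$C_x=\{y\in U:x\in\up C(\{y\})\}$.\epf

\section{Conclusion}

The laws of hesitant fuzzy soft $\beta$-covering approximation spaces follow
from the symmetry $v\mapsto1-v$ and the two formulas \eqref{key}. The way
the neighborhoods are built matters only for monotonicity in $\beta$ and for
the property $x\in C_x$. For the kinds $m$ and $s$ the set $C_x$ can be
empty, and this is exactly when the two exceptional identities of \cite{Lu}
fail.

\end{document}
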